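# Mixtures of Dynamical Models and Tracking Regret in Online Convex Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the cost of competing with every convex combination of $N$ candidate dynamical models in online convex optimization. Selecting one model, or averaging the predictions of several, costs regret $O(\sqrt{T\log N})$. A comparator that follows an average of the maps themselves is much harder to track. We find the minimax regret up to absolute constants, for every number of models, horizon and deviation budget. For large families it grows as $T^{2/3}$ for linear models, $T^{3/4}$ for affine models and $T^{5/6}$ for general nonexpansive models. If learning parity with noise is hard, the best exponents achievable in polynomial time are instead $3/4$, $1$ and $1$. Commuting normal models, such as image shifts, admit an efficient method with nearly square-root regret, regardless of their number.

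## 1. Introduction

A streaming system is often described by several plausible dynamical models, none of which is exactly right. The truth may lie between them. Under bilinear interpolation, for example, motion by a fraction of a pixel is a convex combination of whole-pixel shifts. Climate scientists likewise couple imperfect models at the level of their equations (van den Berge et al., 2011).

Hall and Willett (2013) brought dynamical models into online convex programming. Their Dynamic Mirror Descent (DMD) has regret governed by the comparator's deviation from one model, and their Dynamic Fixed Share averages the *predictions* of $N$ copies of DMD. Both of their experiments suggest averaging the *models*: one uses nine pixel shifts, and the other uses five network models lying on a line segment. We ask what it costs to compete with all such mixtures.

The answer depends on the form of the models. The table gives the infimum of the exponents $\alpha$ for which regret $\mathrm{polylog}(N)\,T^\alpha$ is possible, in every dimension, against all trajectories of all mixtures.

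| Candidate models | Unlimited computation | Polynomial time |
|---|---|---|
| Time-invariant commuting normal matrices | $1/2$ | $1/2$ |
| Linear, or time-invariant affine | $2/3$ | $3/4$ |
| Affine | $3/4$ | $1$ |
| Nonexpansive | $5/6$ | $1$ |

The middle column is unconditional. The last three lower bounds in the right column assume the hardness of learning parity with noise.

## 2. Problem formulation

Let $\Theta$ be a compact convex subset of the Euclidean unit ball of $\mathbb R^d$, with nonempty interior. At time $t$ the Forecaster predicts $\hat\theta_t\in\Theta$. It then observes a convex loss $\ell_t$, with subgradients of norm at most $1$. The regret against a comparator $\boldsymbol\theta\in\Theta^T$ is
$$R_T(\boldsymbol\theta)=\sum_{t=1}^T\big[\ell_t(\hat\theta_t)-\ell_t(\theta_t)\big].$$

There are $N\ge2$ known models $\Phi^{(i)}_t:\Theta\to\Theta$. Each is *nonexpansive*, meaning $1$-Lipschitz. This is the Euclidean case of Hall and Willett's condition $\Delta_\Phi\le0$. For $w$ in the probability simplex $\mathcal W\subset\mathbb R^N$, define the mixture and the deviation from it by
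$$\Phi_t^w=\sum_i w_i\Phi_t^{(i)},\qquad V_w(\boldsymbol\theta)=\sum_{t<T}\|\theta_{t+1}-\Phi_t^w(\theta_t)\|.$$
Every mixture is again a nonexpansive self-map of $\Theta$.

**Definition 1 (Minimax mixture regret).** For a class $\mathcal C$ of models,
$$\mathfrak R_{\mathcal C}(N,T,V)=\sup_{d,\ \Theta,\ \text{models in }\mathcal C}\ \ \inf_{\text{Forecaster}}\ \ \sup_{\ell_1,\dots,\ell_T}\ \mathbb E\sup_{w,\,\boldsymbol\theta:\ V_w(\boldsymbol\theta)\le V}R_T(\boldsymbol\theta).$$

Our lower bounds allow a randomized Forecaster that knows all the models in advance. Our methods are deterministic and do not need to know $V$. Throughout, $c$ and $C$ denote positive absolute constants, $\asymp$ denotes equality up to such constants, and $\mathbf i=\sqrt{-1}$.

## 3. Selecting, averaging, and mixing models

For one model, Zhang, Lu and Zhou (2018) sharpened the DMD bound to the optimal $O(\sqrt{T(1+V)})$. Running $N$ copies under an experts algorithm adds $O(\sqrt{T\log N})$. With linearized losses, the same method competes with weighted averages of the $N$ prediction sequences. Xu (2026) gives optimal finite-class guarantees in online control.

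A mixture behaves differently because it is applied repeatedly. Even for linear models, its state at time $t$ is a polynomial of degree $t-1$ in $w$, so the loss need not be convex in $w$.

The closest earlier approach is that of Hall and Willett (2015), who cover a parametric family of models by a finite grid. For the simplex, covering and the optimal single-model bound give $O(\sqrt{T(N\log T+V)})$. This is vacuous for $N\ge T$, and it leaves open whether mixing is harder than selection at all.

Statistics has an analogous distinction between model selection and convex aggregation (Nemirovski, 2000; Tsybakov, 2003; Peng, 2026). There the aggregate is linear in $w$. Combinations of transition models also appear in reinforcement learning (Modi et al., 2020), where observed transitions carry direct information about $w$. Here the Forecaster sees only adversarial losses.

## 4. Online convex optimization

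Our methods form a point $x_t\in\mathbb R^d$ and predict its projection $\hat\theta_t$ onto $\Theta$. Following Cutkosky and Orabona (2018), set $g_t=\nabla\ell_t(\hat\theta_t)+n_t$. Here $n_t$ is the unit vector along $x_t-\hat\theta_t$, or zero if these points coincide. We have $\langle g_t,x_t-\hat\theta_t\rangle\ge0$, and $\langle n_t,\hat\theta_t-\theta\rangle\ge0$ for $\theta\in\Theta$. Hence
$$R_T(\boldsymbol\theta)\le\sum_t\langle g_t,x_t-\theta_t\rangle,\qquad \|g_t\|\le2. \tag{1}$$
We bound the right side for arbitrary such $g_t$, using two known results.

**Theorem 2 (DMD; Hall and Willett, 2013, Theorem 4).** *Let $\psi$ be $\sigma$-strongly convex with respect to a norm on a compact convex set $\Omega$. Suppose its Bregman divergence satisfies $D\le D_{\max}$, and that $\|\nabla\psi\|_*\le H$ and $\|g_t\|_*\le G$. If the maps $\Psi_t:\Omega\to\Omega$ do not increase $D$, then the iterates*
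$$z_{t+1}=\Psi_t\Big(\arg\min_{z\in\Omega}\ \eta\langle g_t,z\rangle+D(z\|z_t)\Big)$$
*satisfy, for all $u_1,\dots,u_T\in\Omega$,*
$$\sum_t\langle g_t,z_t-u_t\rangle\le\frac{D_{\max}+2HU}{\eta}+\frac{\eta G^2T}{2\sigma},\qquad U=\sum_{t<T}\|u_{t+1}-\Psi_t(u_t)\|.$$

Unless stated otherwise, $\psi=\frac12\|\cdot\|_2^2$ and $\Omega$ lies in the ball of radius $2$. The bound is then at most
$$C\big[(1+U)/\eta+\eta T\big]. \tag{2}$$

**Theorem 3 (Experts with a prior; Orabona and Pál, 2016).** *For finitely many experts with losses in $[0,1]$ and a prior $\pi$, there is an efficient deterministic weighting rule whose regret against each expert $e$ is at most $C\sqrt{T(1+\ln(1/\pi_e))}$.*

## 5. Mixtures of dynamical models in online convex programming

Let $\mathcal W_k$ consist of the weight vectors whose entries are multiples of $1/k$, and put
$$h(k)=\ln|\mathcal W_k|=\ln\binom{N+k-1}{k}.$$

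Our method keeps an expert for each triple $(k,\tau,j)$ with $k\le T^2$, $\tau\in\mathcal W_k$ and $0\le j\le\log_4T$. This expert runs DMD on the vectors $g_t$, with model $\Phi_t^\tau$ and step size $\eta_j=2^j/\sqrt T$. The point $x_t$ is the average of the experts under Theorem 3, with prior proportional to $k^{-2}e^{-h(k)}2^{-j}$. Affine models need modifications, which are described below.

**Theorem 4.** *For all $N\ge2$, $T\ge1$ and $0\le V\le T$,*
$$\mathfrak R_{\mathcal C}(N,T,V)\asymp\min\Big\{T,\ \sqrt{T(V+\Gamma)}\Big\},\qquad \Gamma=\min_{k\ge1}\,\big[h(k)+\phi(k)\big],$$
*where*

* *(a) $\phi(k)=\sqrt{T(1+V)/k}$ for linear models, time-invariant linear models, and time-invariant affine models;*
* *(b) $\phi(k)=T/k$ for affine models;*
* *(c) $\phi(k)=T/\sqrt k$ for nonexpansive models and for time-invariant nonexpansive models.*

To read the formula, take $V=0$ and let $\beta=1/3,\ 1/2,\ 2/3$ in the three cases. For $N\le T^\beta$, the regret has order $\sqrt{NT\ln(eT^\beta/N)}$. Thus the $\log N$ of model selection becomes $N$. Beyond this threshold the dependence on $N$ is again logarithmic. For $T\le N\le e^{\sqrt T}$, the three rates are
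$$T^{2/3}(\ln N)^{1/6},\qquad T^{3/4}(\ln N)^{1/4},\qquad T^{5/6}(\ln N)^{1/6}.$$

The lower bounds for time-varying linear and affine models already hold in the plane. Those for time-invariant models use dimension $O(N+T)$.

The proof uses four lemmas, which are proved in Section 8. The first accounts for combining the experts.

**Lemma 5.** *Suppose the experts predict in the ball of radius $2$. Fix $\boldsymbol\theta$, $k\le T^2$ and $U\ge0$. Suppose that for every $j$, some expert $(k,\tau,j)$ has linearized regret against $\boldsymbol\theta$ bounded by (2) with $\eta=\eta_j$. Then*
$$\sum_t\langle g_t,x_t-\theta_t\rangle\le C\sqrt{T(h(k)+U)}.$$

The second applies Maurey's sampling argument (Pisier, 1981) along the comparator. Define the disagreement among the models by
$$S=\sum_{t<T}\sigma_t,\qquad \sigma_t^2=\sum_iw_i\|\Phi_t^{(i)}(\theta_t)-\Phi_t^w(\theta_t)\|^2.$$

**Lemma 6.** *For every $w$, $\boldsymbol\theta$ and $k$, some $\tau\in\mathcal W_k$ has $V_\tau(\boldsymbol\theta)\le V_w(\boldsymbol\theta)+S/\sqrt k$. We always have $S\le T$. For linear models, $S\le\sqrt{T(1+2V_w(\boldsymbol\theta))}$.*

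Linear models are easier because averaging maps that disagree shrinks the state, and linear contractions cannot restore its norm.

Affine maps can restore it, but they commute with expectation. For a word $\omega\in[N]^k$, extended periodically, let $\Psi_t^\omega=\Phi_t^{(\omega_t)}$. Let $\Omega$ be the set of points within distance $1$ of $\Theta$. Each affine model extends to a nonexpansive self-map of $\Omega$. For affine models, we redefine expert $(k,\tau,j)$ as the average of the DMD runs on $\Omega$ with models $\Psi^\omega_t$, over all words $\omega$ with letter frequencies $\tau$. This symmetrization is the polar form used to construct Bézier control points (Ramshaw, 1989).

**Lemma 7.** *For affine models, these experts satisfy the hypothesis of Lemma 5 with $U=5V_w(\boldsymbol\theta)+4T/k$.*

The last lemma shows that these arguments lose only constants.

**Lemma 8.** *For each class in Theorem 4:*

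* *(i) $\mathfrak R_{\mathcal C}\ge c\min\{T,\sqrt{T(V+\ln N)}\}$;*
* *(ii) if $h(k)\le\phi(k)$, then $\mathfrak R_{\mathcal C}\ge c\sqrt{Th(k)}$.*

**Proof of Theorem 4.** The function $h$ is increasing and at least $\ln 2$, while $\phi(T^2)\le2$. Restricting to $k\le T^2$ therefore changes $\Gamma$ by at most a constant factor. Also, $R_T\le2T$ always. So (1) and Lemmas 5–7 give all the upper bounds except the one for time-invariant affine models.

For that case, write $\Phi^{(i)}(\theta)=A_i\theta+b_i$. By Brouwer's theorem, $\Phi^w$ has a fixed point $p\in\Theta$. The sequence $y_t=(\theta_t-p)/2$ lies in the unit ball and has deviation $V_w(\boldsymbol\theta)/2$ from $\sum_iw_iA_i$. Run the linear method with models $A_i$ on the unit ball to obtain $\hat y_t$. Run DMD with the identity model and step $T^{-1/2}$ on $\Theta$ to obtain $\hat p_t$. With $x_t=\hat p_t+2\hat y_t$, the sum in (1) is
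$$\sum_t\langle g_t,\hat p_t-p\rangle+2\sum_t\langle g_t,\hat y_t-y_t\rangle.$$
The first term is $O(\sqrt T)$, and the second obeys the bound for linear models.

For the lower bounds, let $k$ be the least integer with $h(k)\ge\phi(k)$. Then $\Gamma\le2h(k)$. If $k=1$, Lemma 8(i) suffices. Otherwise Lemma 8(ii) applies to $k-1$, and
$$h(k)\le h(k-1)+h(1)\le2h(k-1).$$
Combining this with Lemma 8(i) completes the proof. $\square$

## 6. Prediction in polynomial time

The method above uses superpolynomially many experts. Keeping only $k=1$ leaves $O(N\log T)$ runs of DMD on the original models. For linear models, Lemmas 5 and 6 still give
$$R_T=O\big(\sqrt{T\ln N}+T^{3/4}(1+V)^{1/4}\big) \tag{3}$$
against all mixtures. The fixed-point reduction extends this to time-invariant affine models. Although this method never evaluates a mixture, its exponent is optimal among efficient methods.

We use the decisional *learning parity with noise* (LPN) assumption (Blum et al., 1993). Let $s,a_1,a_2,\ldots$ be independent and uniform in $\{0,1\}^n$. Let $y_b=(-1)^{\langle a_b,s\rangle}\nu_b$, where the $\nu_b$ are independent signs equal to $-1$ with probability $1/8$. The assumption is that no polynomial-time algorithm can distinguish, with non-negligible advantage, polynomially many pairs $(a_b,y_b)$ from pairs with independent uniform labels.

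**Theorem 9.** *Assume LPN, and fix $K,\varepsilon>0$. No Forecaster running in time $\mathrm{poly}(N,T,d)$ can guarantee, against all exact mixture trajectories, expected regret at most*

* *(a) $KN^KT^{3/4-\varepsilon}$ for time-varying rotations of the disc, or for time-invariant orthogonal matrices;*
* *(b) $KN^KT^{1-\varepsilon}$ for time-varying affine models on the disc.*

Image shifts escape both the statistical and the computational lower bounds. With periodic boundaries they are time-invariant, commuting and normal, and the Fourier basis diagonalizes them.

**Theorem 10.** *Suppose the models are time-invariant commuting normal matrices, with a given common orthonormal eigenbasis. There is a Forecaster with*
$$R_T(\boldsymbol\theta)\le C\sqrt{T\,(1+V_w(\boldsymbol\theta))\ln(7T)}\qquad\text{for all }w,\boldsymbol\theta.$$
*Each round takes $O(dT\log(2T))$ operations, two changes of basis, one projection and one subgradient.*

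This bound does not depend on $N$ or $d$. Identity models show that it is optimal up to the factor $\sqrt{\ln(7T)}$. Both theorems are proved in Section 8.

## 7. Conclusion and future directions

Mixing dynamical models has a minimax cost that separates linear, affine and nonlinear dynamics, although all three have the same cost under model selection. Under LPN, the optimal rates cannot be reached efficiently. For mixtures of image shifts, an efficient method nearly matches the regret available when the motion is known.

We have treated a fixed mixture in Euclidean geometry. Sharp rates for switching mixtures, for other Bregman divergences, and for commuting matrices that are not normal are left open.

## 8. Proofs

Write $r_t=\theta_{t+1}-\Phi^w_t(\theta_t)$. In the upper bounds, $V$ denotes $V_w(\boldsymbol\theta)=\sum_{t<T}\|r_t\|$.

### Proof of Lemma 5

If $1+U>T$, the trivial bound $6T$ suffices. Otherwise choose $j$ with $4^j\le1+U<4^{j+1}$. The expert supplied by the hypothesis has regret at most $C\sqrt{T(1+U)}$.

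The unnormalized prior weights sum to less than $4$, and $\ln k\le h(k)$. So this expert has
$$\ln(1/\pi_e)\le3h(k)+j\ln2+\ln4\le C(h(k)+U).$$
Apply Theorem 3 after rescaling the losses. $\square$

### Proof of Lemma 6

Let $\tau$ be the empirical distribution of $k$ independent draws from $w$. Then
$$\mathbb E\|\Phi_t^\tau(\theta_t)-\Phi_t^w(\theta_t)\|^2=\sigma_t^2/k.$$
Hence $\mathbb EV_\tau(\boldsymbol\theta)\le V+S/\sqrt k$, and some $\tau$ attains this bound.

Next,
$$\sigma_t^2=\sum_iw_i\|\Phi_t^{(i)}(\theta_t)\|^2-\|\Phi_t^w(\theta_t)\|^2\le1,$$
so $S\le T$. For linear models, $\|\Phi_t^{(i)}(\theta_t)\|\le\|\theta_t\|$, and therefore
$$\sigma_t^2\le\|\theta_t\|^2-\|\theta_{t+1}\|^2+2\|r_t\|.$$
Summing gives $\sum_t\sigma_t^2\le1+2V$. Apply the Cauchy–Schwarz inequality. $\square$

### Proof of Lemma 7

Split $[1,T]$ greedily into maximal intervals of length at most $k$ whose internal transitions have $\sum\|r_t\|\le1$. Every interval but the last either has length $k$, or has deviation above $1$ when its outgoing transition is included. So there are at most $V+T/k$ boundaries.

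For a word $\omega$, set $u_t^\omega=\theta_t$ at the start of each interval. Within the interval, let
$$u_{t+1}^\omega=\Psi_t^\omega(u_t^\omega)+r_t.$$
Each step increases the distance to $\Theta$ by at most $\|r_t\|$, so $u_t^\omega\in\Omega$. Since $\Omega$ has diameter at most $4$, the deviation of $u^\omega$ from $\Psi^\omega$ is at most $V+4(V+T/k)=U$. Thus each run $z^\omega$ satisfies (2) against $u^\omega$.

Now fix the realized vectors $g_t$, and draw the $k$ letters of $\omega$ independently from $w$. The letters used within one interval are independent. The models are affine, so induction gives $\mathbb Eu_t^\omega=\theta_t$. Consequently $\mathbb E\sum_t\langle g_t,z_t^\omega-\theta_t\rangle$ is bounded by (2).

Conditional on its letter frequencies $\tau$, the word is uniform. The last expectation is therefore an average of the regrets of the experts $(k,\tau,j)$, and one of them meets the bound. $\square$

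### Proof of Lemma 8

**Step 1: Three tools.** The first is Sudakov minoration for random signs (Talagrand, 2014). If $M$ real vectors have entries in $[-1,1]$ and pairwise Euclidean distances at least $a$, then
$$\mathbb E\max_v\langle\epsilon,v\rangle\ge c\min\{a\sqrt{\ln M},\,a^2\},$$
where $\epsilon$ has independent uniform sign entries.

In each construction, the loss at time $t$ depends on one complex coordinate $y$ of the state, called the *readout*. Take this loss to be $-(\epsilon_t\operatorname{Re}y+\epsilon_t'\operatorname{Im}y)/\sqrt2$, with independent uniform signs. Every Forecaster has expected loss zero. Suppose $M$ comparators, each within the deviation budget, have readouts satisfying
$$\sum_t|y_t-y_t'|^2\ge cT\quad\text{for every pair}. \tag{4}$$
Then the expected regret is at least $c\min\{T,\sqrt{T\ln M}\}$.

The second tool is a clock. Given time-varying rotations $A_t^{(i)}$ of $\mathbb C$, define orthogonal maps of $\mathbb C^T$ by
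$$ye_t\mapsto(A_t^{(i)}y)e_{t+1},$$
with indices modulo $T$. The sequence $\theta_te_t$ has the same deviation as $\theta_t$. By reading coordinate $t$ at time $t$, we transfer any lower bound for rotations to time-invariant orthogonal models. These belong to every class in Theorem 4.

The third tool is the Gilbert–Varshamov bound. For $q\ge2$, a Hamming ball of radius $r/8$ in $[q]^r$ contains at most $2^{0.55r}q^{r/8}\le q^{3r/4}$ words. Greedy selection gives at least $q^{r/4}$ words at pairwise distance at least $r/8$.

**Step 2: Part (i).** Take identity models on $[-1,1]$ and linear losses with independent random signs. Divide time into $\lfloor V/2\rfloor+1$ nearly equal blocks. Choosing the better endpoint on each block uses deviation at most $V$. By Khintchine's inequality, the expected regret is at least $c\sqrt{T(1+V)}$.

Next take $\min\{N,\lceil2^{T/4}\rceil\}$ sign sequences $y^i$ at pairwise Hamming distance at least $T/8$. Let model $i$ multiply by $y_t^iy_{t+1}^i$, and let any remaining models be the identity. Each $y^i$ is an exact trajectory, and (4) holds. This gives regret $c\min\{T,\sqrt{T\ln N}\}$ and proves (i).

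For (ii), part (i) lets us assume that $h(k)$ exceeds a sufficiently large absolute constant.

**Step 3: Separated mixtures.** We claim there are an integer $1\le r\le k$ and a set $\mathcal P\subset\mathcal W$ such that
$$\ln|\mathcal P|\ge\frac{h(k)}{40},\qquad \|w\|^2\le\frac1r,\qquad \|w-w'\|^2\ge\frac1{4\sqrt{rk}}\ge\frac1{4k} \tag{5}$$
for all distinct $w,w'\in\mathcal P$. In both cases below, we use the code in $[q]^r$ from Step 1.

If $k\le N/2$, take $r=k$ and $q=\lfloor N/k\rfloor$. Form $r$ groups of $q$ models. A codeword selects one model from each group and gives it weight $1/r$. The norm and distance bounds follow directly, and
$$h(k)\le k\ln(e(q+2))\le4r\ln q.$$

If $k>N/2$, take $r=\lfloor N/2\rfloor$ and $q=1+\lfloor(k/r)^{1/4}\rfloor$. Form $r$ pairs of models. A symbol $a\in\{0,\dots,q-1\}$ divides mass $1/r$ within its pair in proportions $a/(q-1)$ and $1-a/(q-1)$. Squared norms are at most $1/r$. Squared distances are at least $1/(4r(q-1)^2)\ge1/(4\sqrt{rk})$. Finally,
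$$h(k)\le\ln\binom{k+2r}{2r}\le2r\ln\big(e(1+q^4/2)\big)\le10r\ln q.$$
This proves (5).

**Step 4: Separated targets.** Put
$$B=\lfloor h(k)/500\rfloor,\qquad L=\lfloor T/(2B)\rfloor.$$
Since $h(k)\le\phi(k)\le2T$, we have $L\ge T/(4B)$. Discard members of $\mathcal P$ if necessary, so that $c\,h(k)\le\ln|\mathcal P|\le B/10^4$.

We use random Fourier features (Rahimi and Recht, 2007). Draw $\xi_1,\dots,\xi_B$ independently and uniformly from $[-1,1]^N$, and set
$$f_b(w)=\exp\big(\mathbf i\sqrt k\,\langle\xi_b,w\rangle\big).$$
For distinct $w,w'\in\mathcal P$, the vector $x=\sqrt k(w-w')$ has $\|x\|^2\ge1/4$. Using $|\sin u/u|\le e^{-\min(u^2,1)/6}$,
$$\mathbb E|f_b(w)-f_b(w')|^2=2-2\prod_i\frac{\sin x_i}{x_i}\ge2-2e^{-1/24}>0.08.$$
By Hoeffding's inequality, the average over $b$ is below $0.04$ with probability at most $e^{-B/5000}$. A union bound lets us fix the $\xi_b$ so that
$$\Big(\frac1B\sum_b|f_b(w)-f_b(w')|^2\Big)^{1/2}\ge0.2\quad\text{for every pair}. \tag{6}$$

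Divide the first $2BL$ rounds into $B$ blocks of length $2L$. It now suffices to construct, for each $w\in\mathcal P$, a comparator whose readout is within $0.05$ of $f_b(w)$ throughout the second half of block $b$. Indeed, (6) then gives (4), with separation at least $0.01BL\ge T/400$. Scaling all readouts by a constant is harmless.

**Step 5: Linear models.** Let $\Theta$ be the unit disc, and set $\xi_0=0$. In the first half of block $b$, model $i$ rotates by
$$\alpha_i=\sqrt k\,(\xi_{b,i}-\xi_{b-1,i})/L$$
at each step. At all other times it is the identity.

Define the *ideal path* to start at $1$ and rotate by $\bar\alpha=\sum_iw_i\alpha_i$ at each of these steps. It equals $f_b(w)$ in the second half of block $b$. Taylor expansion about $\bar\alpha$ gives
$$\Big|\sum_iw_ie^{\mathbf i\alpha_i}-e^{\mathbf i\bar\alpha}\Big|\le\frac12\sum_iw_i(\alpha_i-\bar\alpha)^2\le\frac12\max_i\alpha_i^2. \tag{7}$$
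The ideal path therefore has deviation at most $2k/L\le8kB/T$ per block. Since $h(k)^2\le T(1+V)/k$, its total deviation is at most
$$8kB^2/T\le8(1+V)/500^2.$$

If $V\ge1$, this is at most $V$, and we use the ideal path as the comparator. If $V<1$, we use the exact mixture trajectory from $1$. By nonexpansiveness, it stays within $16/500^2<0.05$ of the ideal path. The clock gives the time-invariant cases of (a).

**Step 6: Affine models.** Use the angles $\sqrt k\,\xi_{b,i}/L$ instead. In the last round of each block, make every model the constant map $\theta\mapsto1$. Errors no longer accumulate between blocks. Since $h(k)\le T/k$, the exact mixture trajectory stays within
$$8kB/T\le8/500<0.05$$
of its ideal path. This proves case (b).

**Step 7: Time-invariant nonexpansive models.** For each $w\in\mathcal P$, let $y_t^w$ start at $1$ and move on the unit circle. In the first half of block $b$, it moves at constant speed along a shortest arc to $f_b(w)$. At all other times it stays fixed. Since $h(k)\le T/\sqrt k$,
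$$|y_{t+1}^w-y_t^w|\le\frac\pi L\le\frac{4\pi}{500\sqrt k}\le\frac1{32\sqrt k}. \tag{8}$$

Let $\Theta$ be the unit ball of $\mathbb R^N\times\mathbb C^T$. Define
$$\theta_t^w=\tfrac14\big(\sqrt r\,w,\ y_t^we_t\big),\qquad F(\theta_t^w)=\tfrac14\big((\sqrt r-1)w,\ y_{t+1}^we_{t+1}\big)\quad(t<T).$$
We check that $F$ is nonexpansive on this finite set. Compare the points indexed by $(w,s)$ and $(w',t)$, omitting the common factor $1/16$ in squared distances.

* If $s\ne t$, the second components have squared distance $2$ both before and after applying $F$. The distance between the first components does not increase.
* If $s=t$ and $w\ne w'$, then by (5) the squared distance between the first components decreases by $(2\sqrt r-1)\|w-w'\|^2\ge1/(4\sqrt k)$. The distance between the second components is at most $2$, and by (8) it changes by at most $1/(16\sqrt k)$. Its square therefore increases by at most $1/(4\sqrt k)$.

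Kirszbraun's theorem (1934) states that a nonexpansive map between subsets of Euclidean spaces extends nonexpansively to the whole space. Extend $F$ in this way, and compose it with projection onto the ball of radius $1/2$. The prescribed values are unchanged.

Let $v_i$ be the $i$th coordinate vector of $\mathbb R^N$, and set
$$\Phi^{(i)}(\theta)=F(\theta)+\tfrac14(v_i,0).$$
These are time-invariant nonexpansive self-maps of $\Theta$, and $\Phi^w(\theta_t^w)=\theta_{t+1}^w$. Reading coordinate $t$ of $\mathbb C^T$ gives $y_t^w/4$, so (4) holds. This proves case (c). $\square$

### Proof of Theorem 9

Parity learning was used by Abbasi-Yadkori et al. (2013) to prove hardness for online decision processes with adversarial transitions. Here we encode the secret in the mixture weights.

Given $B$ samples $(a_b,y_b)$, use $N=n+1$ models on the disc and $B$ blocks of length $2L$, so that $T=2BL$.

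For (a), put $L=20n^2B+1$ and $a_0=0$. In the first half of block $b$, model $i\le n$ rotates by $\pi n(a_{b,i}-a_{b-1,i})/L$ at each step. All other maps are the identity. For (b), put $L=20n^2+1$, use the angles $\pi na_{b,i}/L$, and reset the state to $1$ at the end of each block.

Consider the weights $w_i=s_i/n$ for $i\le n$, with the remaining mass on model $N$. The ideal path from $1$ equals $(-1)^{\langle a_b,s\rangle}$ in the second half of block $b$. By (7), the error is at most $5n^2/L$ per block. In both cases, the exact trajectory stays within $1/4$ of the ideal path.

Use zero loss in the first half of each block. In the second half of block $b$, use $\ell_t(\theta)=-\epsilon_t\operatorname{Re}\theta$. The $L$ signs are uniform, conditional on their sum $G_b$ having sign $y_b$. Since $L$ is odd, they can be sampled by drawing uniform signs and flipping all of them if necessary. Let $Z$ be the negative of the Forecaster's total loss.

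If the labels are uniform, the signs are independent and uniform, and independent of the models. Azuma's inequality gives
$$\Pr\big(Z\ge B\sqrt L/8\big)\le e^{-B/128}.$$

If the labels are noisy parities, the mixture trajectory has total loss at most $-\sum_b|G_b|(\nu_b-1/4)$. The variable $|G_b|$ is independent of $\nu_b$ and has mean at least $\sqrt{L/2}$. So the trajectory's expected loss is at most $-B\sqrt L/3$.

Now $B\sqrt L\asymp T^{3/4}/\sqrt n$ in (a), and $B\sqrt L\asymp T/n$ in (b). Take $B$ to be a sufficiently large fixed power of $n$. For large $n$, the claimed regret is then at most $B\sqrt L/12$, so $\mathbb EZ\ge B\sqrt L/4$. Since $Z\le BL$,
$$\Pr\big(Z\ge B\sqrt L/8\big)\ge\frac1{8\sqrt L}.$$
Thresholding $Z$ distinguishes the two distributions with inverse-polynomial advantage, contradicting LPN. The clock gives the statement for time-invariant orthogonal matrices. $\square$

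### Proof of Theorem 10

We represent every mixture through one known isometry on a larger space. Work in the common complex eigenbasis, where $\Phi^w$ is diagonal with entries $|\lambda_l|\le1$.

Let $\mathcal Z$ be the set of $M$th roots of unity, with $M=7T$. For a polynomial $Q$ of degree at most $T$, Bernstein's inequality bounds $|Q'|$ on the unit circle by $T\max_{|z|=1}|Q(z)|$. Every point of the circle is within arc length $\pi/M$ of $\mathcal Z$. Together with the maximum principle, this gives
$$|Q(\lambda_l)|\le2\max_{z\in\mathcal Z}|Q(z)|.$$
By the Hahn–Banach theorem, there are coefficients $c_{l,z}$ with
$$\sum_z|c_{l,z}|\le2,\qquad \sum_zc_{l,z}z^t=\lambda_l^t\quad(0\le t\le T). \tag{9}$$

Put $p=1+1/\ln M$. On arrays $X\in\mathbb C^{d\times\mathcal Z}$ with rows $X_l$, define
$$\|X\|^2=\sum_l\|X_l\|_p^2,\qquad \psi(X)=\tfrac12\|X\|^2,\qquad (\Psi X)_{l,z}=zX_{l,z}.$$
For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ (Ball, Carlen and Lieb, 1994). Hence $\psi$ is $(p-1)$-strongly convex with respect to the array norm. The linear map $\Psi$ preserves $\psi$, so it preserves the Bregman divergence.

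Let $PX\in\mathbb R^d$ be the real part of the vector whose eigenbasis coordinates are $\sum_zX_{l,z}$. Since $\|\cdot\|_1\le e\|\cdot\|_p$ on $\mathbb C^M$, we have $\|PX\|_2\le e\|X\|$. Run DMD with model $\Psi$ on $\{\|X\|\le4\}$, using the losses $\langle g_t,PX\rangle$, and output $PX$.

To lift the comparator, split time greedily into intervals of internal deviation at most $1$. There are at most $V$ boundaries. At the start of each interval, put $(X_t)_{l,z}=c_{l,z}\theta_{t,l}$. Within the interval, put
$$(X_{t+1})_{l,z}=z\,(X_t)_{l,z}+c_{l,z}r_{t,l}.$$
By (9), $PX_t=\theta_t$ and $\|X_t\|\le4$. The deviation from $\Psi$ is at most $2V+8V$.

Theorem 2 now bounds the linearized regret by
$$C\big[(1+V)/\eta+\eta T\ln M\big].$$
Combine the runs with steps $2^j/\sqrt{T\ln M}$, for $0\le j\le\log_4T$, as in Lemma 5. Then (1) gives the stated regret.

The coefficients $c_{l,z}$ appear only in the analysis. Each mirror step consists of rowwise $p$-norm duality maps and a radial rescaling, and takes $O(dM)$ operations. $\square$

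## References

Abbasi-Yadkori, Y., Bartlett, P., Kanade, V., Seldin, Y., and Szepesvári, C. Online learning in Markov decision processes with adversarially chosen transition probability distributions. *NIPS*, 2013.

Ball, K., Carlen, E., and Lieb, E. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 115, 1994.

Blum, A., Furst, M., Kearns, M., and Lipton, R. Cryptographic primitives based on hard learning problems. *CRYPTO*, 1993.

Cutkosky, A. and Orabona, F. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.

Hall, E. and Willett, R. Dynamical models and tracking regret in online convex programming. *ICML*, 2013. arXiv:1301.1254.

Hall, E. and Willett, R. Online convex optimization in dynamic environments. *IEEE J. Sel. Topics Signal Process.*, 9, 2015. arXiv:1307.5944.

Kirszbraun, M. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*, 22, 1934.

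Modi, A., Jiang, N., Tewari, A., and Singh, S. Sample complexity of reinforcement learning using linearly combined model ensembles. *AISTATS*, 2020.

Nemirovski, A. Topics in non-parametric statistics. *Saint-Flour Lecture Notes*, Springer, 2000.

Orabona, F. and Pál, D. Coin betting and parameter-free online learning. *NIPS*, 2016.

Peng, J. Optimal rates for aggregation of affine estimators. arXiv:2609.07166, 2026.

Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

Rahimi, A. and Recht, B. Random features for large-scale kernel machines. *NIPS*, 2007.

Ramshaw, L. Blossoms are polar forms. *Computer Aided Geometric Design*, 6, 1989.

Talagrand, M. *Upper and Lower Bounds for Stochastic Processes*, Chapter 5. Springer, 2014.

Tsybakov, A. Optimal rates of aggregation. *COLT*, 2003.

van den Berge, L., Selten, F., Wiegerinck, W., and Duane, G. A multi-model ensemble method that combines imperfect models through learning. *Earth System Dynamics*, 2, 2011.

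Xu, Y. Online control via counterfactual tracking. arXiv:2607.13029, 2026.

Zhang, L., Lu, S., and Zhou, Z.-H. Adaptive online learning in dynamic environments. *NeurIPS*, 2018.
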